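# A Local Feedback Toll for Nearly Optimal Route and Departure Time Choice in Point-Queue Networks with Unknown Values of Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Feedback pricing of high-occupancy toll (HOT) lanes seeks a state with no queue and no residual capacity when drivers' values of time are unknown. Wang, Jin and Yin (2024) studied one bottleneck with given demand, and left networks and departure time choice open.

This paper considers any network of first-in-first-out point queues in which every bottleneck charges $K$ times its current queuing time. Heterogeneous drivers choose a route and a departure time, or an outside option. Suppose that a trip crosses at most $L$ bottlenecks, is worth at most $\bar V$, and changes in value by at most $b$ per minute of departure time or delay. For $K\ge 2b$ we prove three results. (i) An entropy identity limits the oscillation of all queues in equilibrium. (ii) An equilibrium exists. In every equilibrium, queuing times are at most $\bar V/K$, and welfare falls short of the best queue-free assignment by at most $4\bar V\sqrt{Lb/K}$ per trip, whatever the size of the network and the length of the peak. (iii) The worst-case order $K^{-1/2}$ is exact for this toll, already with three bottlenecks.

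## 1 Introduction

### 1.1 Background

A priced lane is usually operated with two objectives: it should have no queue, and it should be full. The toll that achieves both depends on values of time (VOTs), which the operator does not know. Wang, Jin and Yin (2024) call the target the optimal state and describe it by the queue size and the residual capacity. They design an integral controller for one bottleneck with given demand and study its local stability. Among their open problems are larger networks and pricing under departure time equilibrium.

These two extensions change the problem. A toll moves traffic to other routes and other times. A queue changes both the time and the rate at which drivers reach the next bottleneck. A controller can therefore meet its local objectives while the network's capacity goes to the wrong trips. We ask whether a rule that reads only local traffic can make the whole network nearly optimal.

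### 1.2 Literature review

Feedback tolls for HOT lanes have been analyzed at a single bottleneck (Yin and Lou, 2009; Jin, Wang and Lou, 2020) and in an aggregate corridor model (Martínez and Jin, 2024). The toll that we study is not new. It is Yin and Lou's integral rule, with capacity as its target and a floor at zero. It is also the unsmoothed form of $\Delta$-tolling (Sharon et al., 2017), which was justified in a static model and simulated in dynamic ones. Wang, Jin and Yin observe that Yin and Lou's rule lets the queue grow when the required price keeps rising. Here trips have bounded values, so that does not happen.

The idea that a steep price response can replace knowledge of demand goes back to Vickrey (1971). It was developed for one facility by Courty and Pagliero (2008), and for static routing with unknown price sensitivities by Brown and Marden (2018). Como and Maggistro (2019) study local feedback tolls in a compartment model with identical drivers. Jalota et al. (2022) learn tolls for heterogeneous drivers in a model without queues.

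For point-queue networks, optimal tolls have been constructed from full information. Frascaria and Olver (2019) treat identical commuters with one origin and one destination. Graf, Harks and Schwarz (2026) characterize the flows that tolls can implement. Graf, Harks and Schwarz (2025) show that, with fixed departure rates and several origin-destination pairs, the system optimum may not be implementable at all. Tradable permits avoid the need for preference data, but require a market for every link and time (Akamatsu and Wada, 2017). We know of no earlier welfare guarantee for a preference-free feedback toll in general point-queue networks with route and departure time choice.

Our proofs borrow three ideas:

- Comparing an equilibrium with deviations to the optimum is standard (Roughgarden, 2015).
- Bramson (1996) used the entropy $x\log x$ to prove stability of first-in-first-out (FIFO) fluid networks.
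- The existence proof follows the approach of Han, Friesz and Yao (2013) and Cominetti, Correa and Larré (2015).

The new step is to show that departure time choice itself bounds the entropy produced by the queues, and that this bound controls welfare.

### 1.3 Study objectives

We will (i) derive an entropy identity for the network, (ii) bound the queues, residual capacities and welfare loss in every equilibrium, and (iii) show that the rate in $K$ is sharp. The results concern exact equilibria of a fluid model with constant capacities. All drivers on priced links pay, and the welfare benchmark is the best queue-free assignment.

Section 2 gives the model and Section 3 the toll. Section 4 proves the main result, Theorem 4.4, and applies it to HOT lanes. Section 5 proves sharpness, and Section 6 concludes.

## 2 Definitions, system dynamics, and problem statement

### 2.1 Definitions of variables

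There are finitely many bottlenecks, routes and driver classes.

- **Bottlenecks.** Bottleneck $e$ has capacity $C_e>0$, inflow rate $f_e(t)$ and queue size $\lambda_e(t)$. Its queuing time is $w_e=\lambda_e/C_e$, its residual capacity is $\zeta_e=C_e-f_e$, and its toll is $u_e(t)$.
- **Routes.** Route $r$ is a sequence of bottlenecks $e_1,\dots,e_n$ with $1\le n\le L$. In free flow they are reached $\theta_1<\dots<\theta_n$ minutes after departure. We suppress the dependence of $e_i$, $\theta_i$ and $n$ on $r$. Origins and destinations are arbitrary, and different routes may visit bottlenecks in different orders.
- **Classes.** Class $k$ has $m_k$ drivers and a set of admissible routes.
- **Assignments.** An assignment $h$ gives departure rates $h_{kr}(s)\ge0$ on admissible routes. They are integrable, have bounded support, and satisfy $\sum_r\int h_{kr}\le m_k$. We write $h_r=\sum_kh_{kr}$, and $M=\sum_r\int h_r$ for the number of trips.

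Integrals without limits are over the real line.

### 2.2 Models of system dynamics

#### 2.2.1 Traffic flow model

Each bottleneck is a point queue (Vickrey, 1969):
$$\lambda_e(t)=\sup_{t'\le t}\int_{t'}^t(f_e-C_e).$$
Thus $w_e$ is absolutely continuous, and almost everywhere
$$f_e=C_e(1+\dot w_e)\ \text{ on }\{w_e>0\},\qquad \dot w_e=0,\ \ f_e\le C_e\ \text{ on }\{w_e=0\}.\tag{1}$$
A driver who joins at time $t$ leaves at $T_e(t)=t+w_e(t)$. By (1), $f_e\le C_eT_e'$. Hence $T_e$ is nondecreasing and the discharge rate never exceeds $C_e$.

Consider a driver who departs on route $r$ at time $s$. She reaches $e_i$ at time $t_i(s)$ with accumulated delay $d_i(s)$, where
$$d_1=0,\qquad t_i(s)=s+\theta_i+d_i(s),\qquad d_{i+1}(s)=d_i(s)+w_{e_i}(t_i(s)).\tag{2}$$
Her total delay is $D_r(s)=d_{n+1}(s)$. These functions are defined for every $s$, whether or not anyone departs then. Conservation of vehicles means that, for every Borel function $\varphi\ge0$,
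$$\int\varphi f_e\,dt=\sum_{(r,i):\,e_i=e}\int\varphi(t_i(s))\,h_r(s)\,ds.\tag{3}$$

**Lemma 2.1.** *Every assignment determines unique inflows and queues, and they have bounded support. If assignments share a bounded support and their cumulative departures converge uniformly to those of an assignment $h$, then their delays $D_r$ converge uniformly to those of $h$.*

*Proof:* Let $F_{r,i}$ be the cumulative inflow of route $r$ at $e_i$. FIFO gives
$$F_{r,i+1}\big(T_{e_i}(t)+\theta_{i+1}-\theta_i\big)=F_{r,i}(t),$$
and $F_{r,i+1}$ is $C_{e_i}$-Lipschitz. Let $\tau>0$ be a lower bound on all gaps $\theta_{i+1}-\theta_i$. The map $T_e$ is onto and $T_e(t)\ge t$. So the inflows up to time $t$ determine those up to $t+\tau$. No queuing time exceeds $L\sum_km_k/C_e$, so all traffic clears after a bounded number of such steps.

Each step is continuous in the uniform norm. Indeed, $w_e$ is a Lipschitz function of the cumulative inflow. By the displayed equation, errors $\epsilon_1$ in $F_{r,i}$ and $\epsilon_2$ in $T_{e_i}$ cause an error of at most $\epsilon_1+C_{e_i}\epsilon_2$ in $F_{r,i+1}$. Hence all $w_e$ converge uniformly. Their limits are uniformly continuous, so (2) gives the claim for $D_r$. ∎

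#### 2.2.2 Route and departure time choice model

A driver of class $k$ who departs on route $r$ at time $s$ and is delayed by $D\ge0$ obtains the money value $V_{kr}(s,D)$. The outside option has value zero. We assume that, for some $b,\bar V>0$:

- **(A1)** $|V_{kr}(s,D)-V_{kr}(s',D')|\le b\,(|s-s'|+|D-D'|)$.
- **(A2)** $V_{kr}\le\bar V$.
- **(A3)** $V_{kr}(s,D)\le0$ for $s$ outside some bounded open interval $I$.

The usual commuter model qualifies: a trip benefit, minus the VOT times travel time, minus linear penalties for early and late arrival. Every parameter may differ across classes.

Tolls are paid on joining a queue, so the payoff is
$$U_{kr}(s)=V_{kr}(s,D_r(s))-\sum_iu_{e_i}(t_i(s)).$$
As in Friesz et al. (1993), an assignment is an *equilibrium* if no driver can improve her choice. Precisely, there are numbers $\mu_k\ge0$ such that:

- $U_{kr}(s)\le\mu_k$ for all admissible $r$ and all $s$;
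- $U_{kr}(s)=\mu_k$ almost everywhere on $\{h_{kr}>0\}$;
- $\mu_k=0$ if $\sum_r\int h_{kr}<m_k$.

### 2.3 The control problem

Tolls are transfers, so welfare is
$$W(h)=\sum_{k,r}\int h_{kr}(s)\,V_{kr}(s,D_r(s))\,ds.$$
An assignment is *queue-free* if, for every $e$ and almost every $t$,
$$\sum_{(r,i):\,e_i=e}h_r(t-\theta_i)\le C_e.\tag{4}$$
Let $W^*$ be the supremum of $W$ over queue-free assignments.

The network version of the optimal state has three parts: no queues, no residual capacity where a toll is charged, and welfare $W^*$. The operator must approach it without knowing the classes or their values.

## 3 A feedback toll

Some departure from the optimal state is unavoidable.

**Proposition 3.1.** *No deterministic rule that sets tolls from traffic measurements alone has an equilibrium in the optimal state for all preferences.*

*Proof:* Take one bottleneck of capacity 1 and one class of 3 drivers. Let $V(s,D)=c\,(1-|s|)$, with $c=1$ or $c=2$. In both cases the unique best queue-free assignment has rate 1 on $(-1,1)$. The rule therefore produces the same toll in both cases. Some drivers stay out, so $\mu=0$. A driver departing at $s$ must then pay $c\,(1-|s|)$ for almost every $s\in(-1,1)$. This cannot hold for both values of $c$. ∎

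We let a short queue carry the missing information. Every bottleneck uses the same gain $K$, in dollars per minute, and charges
$$u_e(t)=K\,w_e(t).\tag{5}$$
While the toll is positive, (1) gives $\dot u_e=-(K/C_e)\zeta_e$. So (5) integrates the residual capacity and needs only the local arrival count and capacity. Payoffs become
$$U_{kr}(s)=V_{kr}(s,D_r(s))-KD_r(s).$$

## 4 Analytical properties of the closed-loop system

### 4.1 Equilibrium state

We use the Kakutani–Fan–Glicksberg theorem. It states that a correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point if it has a closed graph and nonempty convex values.

**Lemma 4.1.** *If $K>b$, an equilibrium exists under the toll (5).*

*Proof:* Let $C=\max_eC_e$ and fix $Q>CK/(K-b)$. Let $H$ be the set of assignments that vanish outside $I$ and satisfy $h_{kr}\le Q$. It is convex, and it is compact and metrizable in the weak* topology of $L^\infty$.

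Weak* convergence in $H$ implies uniform convergence of cumulative departures. By Lemma 2.1, the payoffs then converge uniformly. So the correspondence sending $h$ to the maximizers of $\sum_{k,r}\int h'_{kr}U_{kr}$ over $h'\in H$, with $U$ evaluated at $h$, has a fixed point $h$.

Optimality in this linear problem gives multipliers $\mu_k\ge0$ for the mass constraints. Almost everywhere in $I$, we have $h_{kr}=Q$ where $U_{kr}>\mu_k$ and $h_{kr}=0$ where $U_{kr}<\mu_k$. Also $\mu_k=0$ if the mass constraint is slack. It remains to show that $\{U_{kr}>\mu_k\}$ is empty.

This set is open, and it lies in $I$ by (A3). Suppose that $(s_0,s_1)$ is one of its components, so that $U_{kr}(s_0)=\mu_k$. Take $s\in(s_0,s_1)$, and put $\Delta s=s-s_0$ and $\Delta D=D_r(s)-D_r(s_0)$. At least $Q\Delta s$ drivers leave the route's last bottleneck during an interval of length $\Delta s+\Delta D$. Hence
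$$\Delta D\ge(Q/C-1)\Delta s>\frac{b}{K-b}\,\Delta s.$$
By (A1), $U_{kr}(s)-U_{kr}(s_0)\le b\Delta s-(K-b)\Delta D<0$. This contradicts $U_{kr}(s)>\mu_k$. ∎

### 4.2 An entropy identity

Upstream queues shift a driver's arrival at a bottleneck by a time of order $1/K$. Over such a time the toll (5) can change by an amount of order one, however large $K$ is. A driver leaving one queue might therefore meet every later queue at its peak, as in a run of red lights. We show that equilibrium leaves little room for such oscillations.

For $y\ge-1$, define
$$\psi(y)=(1+y)\log(1+y)-y\ \ge0,$$
with $0\log0=0$.

**Lemma 4.2.** *For every assignment, $D_r$ is differentiable at $h_r$-almost every $s$, and*
$$\sum_eC_e\int\psi(\dot w_e)\,dt=\sum_r\int h_r(s)\log\big(1+D_r'(s)\big)\,ds.\tag{6}$$
*Both sides may equal $+\infty$.*

*Proof:* Let $N_e$ be the set of times at which $T_e$ is not differentiable or has derivative zero. Since $f_e\le C_eT_e'$ almost everywhere, $\int_{N_e}f_e=0$. By (3), for $h_r$-almost every $s$ we have $t_i(s)\notin N_{e_i}$ for all $i$.

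By (2), the map $s\mapsto s+D_r(s)$ is a composition of $T_{e_1},\dots,T_{e_n}$ and translations. At such $s$ the chain rule applies and gives
$$\log\big(1+D_r'(s)\big)=\sum_i\log T_{e_i}'(t_i(s)).$$
Integrate against $h_r$, sum over $r$, and use (3). The right side of (6) becomes $\sum_e\int f_e\log T_e'\,dt$. By (1), this equals
$$\sum_eC_e\int(1+\dot w_e)\log(1+\dot w_e)\,dt.$$
The negative parts of these integrands are bounded and have bounded support, which justifies the rearrangement. Finally, $\int\dot w_e=0$. ∎

The left side of (6) is a sum of nonnegative terms, so oscillations at different bottlenecks cannot cancel. The right side involves only the delays of whole trips, and departure time choice keeps those nearly flat.

Let
$$Z=\sum_eC_e\int(\dot w_e)^+dt$$
be the total upward variation of all queue sizes.

**Lemma 4.3.** *If $K\ge2b$, every equilibrium under (5) satisfies $Z\le2M\sqrt{Lb/K}$.*

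*Proof:* Put $\epsilon=b/(K-b)\le2b/K$. For $h_r$-almost every $s$, the choice $(r,s)$ is optimal for some class $k$. Let $s'<s$ satisfy $D_r(s')<D_r(s)$. Then $U_{kr}(s')\le U_{kr}(s)$ and (A1) give
$$K\big(D_r(s)-D_r(s')\big)\le b(s-s')+b\big(D_r(s)-D_r(s')\big).$$
Hence $D_r(s)-D_r(s')\le\epsilon(s-s')$ for every $s'<s$, and so $D_r'(s)\le\epsilon$. The right side of (6) is therefore at most $\epsilon M$.

On $[-1,0]$ we have $\psi(y)\ge y^2/2$, because $\psi(0)=\psi'(0)=0$ and $\psi''\ge1$. Thus
$$\sum_eC_e\int\big((\dot w_e)^-\big)^2dt\le2\epsilon M.$$
By (1) and (3),
$$\sum_eC_e\,\big|\{w_e>0\}\big|=\sum_e\int_{\{w_e>0\}}f_e\,dt\le LM.$$
Since $\int\dot w_e=0$, we also have $Z=\sum_eC_e\int(\dot w_e)^-$. The Cauchy–Schwarz inequality now gives
$$Z\le\sqrt{LM}\,\sqrt{2\epsilon M}\le2M\sqrt{Lb/K}.\qquad∎$$

### 4.3 Distance from the optimal state

**Theorem 4.4.** *Assume (A1)–(A3), and let every bottleneck charge the toll (5) with $K\ge2b$. An equilibrium exists, and every equilibrium $h$ satisfies:*

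*(a) $w_e(t)\le\bar V/K$ for all $e$ and $t$;*

*(b) $\displaystyle\sum_e\int_{\{u_e>0\}}|\zeta_e|\,dt\le4M\sqrt{Lb/K}$;*

*(c) $W^*-W(h)\le4\bar VM\sqrt{Lb/K}$.*

*Proof:* Existence is Lemma 4.1. Put $\sigma=\bar V/K$. Equilibrium payoffs are nonnegative, so (A2) gives $D_r(s)\le\sigma$ for $h_r$-almost every $s$.

*Part (a).* By (3), $f_e=0$ almost everywhere on the open set $\{w_e>\sigma\}$. So $\dot w_e=-1$ there. A component of this set would start at the level $\sigma$ and then decrease, which is impossible.

*Part (b).* On $\{u_e>0\}$ we have $\zeta_e=-C_e\dot w_e$. The left side of (b) thus equals $2Z$, and Lemma 4.3 applies.

*Part (c).* Let $R$ be the toll revenue. Then $R\le\bar VM$. By (1) and $\int w_e\dot w_e=0$,
$$R=K\sum_e\int f_ew_e\,dt=K\sum_eC_e\int w_e\,dt.\tag{7}$$
The equilibrium conditions give
$$W(h)=\sum_km_k\mu_k+R.\tag{8}$$

We next bound $\mu_k$ from below. For every admissible $r$ and every $s$,
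$$\mu_k\ge V_{kr}(s,0)-(K+b)\min\{D_r(s),\sigma\}.\tag{9}$$
If $D_r(s)\le\sigma$, this follows from $\mu_k\ge U_{kr}(s)$ and (A1). Otherwise the right side is at most $\bar V-K\sigma=0$.

Define $\hat w_e(t)=\max_{[t,t+\sigma]}w_e$. We claim that
$$\min\{D_r(s),\sigma\}\le\sum_i\hat w_{e_i}(s+\theta_i).\tag{10}$$
Let $j\le n$ be the largest index with $d_j(s)\le\sigma$. For $i\le j$, the time $t_i(s)$ lies in $[s+\theta_i,\,s+\theta_i+\sigma]$. Hence $d_{j+1}(s)\le\sum_{i\le j}\hat w_{e_i}(s+\theta_i)$. Either $d_{j+1}(s)=D_r(s)$ or $d_{j+1}(s)>\sigma$, which proves (10).

Since $\hat w_e(t)\le w_e(t)+\int_t^{t+\sigma}(\dot w_e)^+$, Fubini's theorem and (7) give
$$\sum_eC_e\int\hat w_e\,dt\le R/K+\sigma Z.\tag{11}$$

Now let $h^*$ be any queue-free assignment. Integrate (9) against $h^*_{kr}$ and sum over $k$ and $r$. Using $\mu_k\ge0$, then (10) and (4), and then (11), we obtain
$$W(h^*)\le\sum_km_k\mu_k+(K+b)\sum_eC_e\int\hat w_e\,dt\le\sum_km_k\mu_k+(K+b)\Big(\frac RK+\sigma Z\Big).$$
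Subtracting (8) and applying Lemma 4.3 gives
$$W(h^*)-W(h)\le\frac bKR+\Big(1+\frac bK\Big)\bar VZ\le\bar VM\Big(\frac bK+3\sqrt{\frac{Lb}K}\Big)\le4\bar VM\sqrt{\frac{Lb}K}.\qquad∎$$

The per-trip bounds do not depend on the number of bottlenecks or classes, the capacities, the free-flow times, or the length of $I$. The operator needs only an upper bound on $b$.

**Remark 1.** In (c), $\bar V$ may be replaced by the highest route toll $K\sup_{r,s}D_r(s)$. To see this, take $\sigma=\sup_{r,s}D_r(s)$ in the proof. This form is useful when the outside option is so poor that everyone travels.

**Remark 2.** Finiteness of the sets of classes and routes is used only in Lemmas 2.1 and 4.1. More generally, describe an assignment by a finite measure on triples $(k,r,s)$ whose bottleneck inflows have densities with bounded support. The proofs of (a)–(c) then apply to any equilibrium, with integrals in place of sums. We do not claim existence in this setting.

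This covers continuous VOT distributions, and routes with arbitrary pauses before bottlenecks. If such pauses are available and cost no more than queuing, then $W^*$ is the unrestricted system optimum. Indeed, replacing each wait by a pause turns every inflow into the former discharge, which is at most the capacity.

### 4.4 HOT lanes beside untolled lanes

Divide the bottlenecks into a HOT network, which charges (5), and an untolled general purpose (GP) network. Assume that every route lies wholly in one of the two. Drivers choose the network, the route and the departure time, and GP queues respond to these choices. HOT capacities are those available to paying vehicles.

**Corollary 4.5.** *Assume (A1)–(A3) and $K\ge2b$. In any equilibrium, let $\nu_k\ge0$ be the best payoff available to class $k$ outside the HOT network. Then (a)–(c) hold on the HOT network, where $M$ counts HOT trips and welfare is computed from the values $V_{kr}-\nu_k$. An equilibrium exists if values on GP routes fall with delay at a rate of at least some $\alpha>0$.*

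*Proof:* The values $V_{kr}-\nu_k$ satisfy (A1)–(A3). If some drivers of class $k$ avoid the HOT network, then $\mu_k=\nu_k$. So the HOT flows are an equilibrium for these values, with levels $\mu_k-\nu_k$, and Theorem 4.4 applies.

For existence, repeat the proof of Lemma 4.1 with $\alpha$ in place of $K-b$ on GP routes, taking $Q>C(1+b/\alpha)$ as well. ∎

Thus both operating objectives are nearly met under joint departure time and lane choice. The welfare comparison holds the GP conditions at their equilibrium values. It is not a claim of second-best optimality for the two networks together.

## 5 An example with the sharp rate

**Theorem 5.1.** *Let $b,\bar V>0$ and $K\ge2b$. There is a network with three bottlenecks and three classes, satisfying (A1)–(A3), that has an equilibrium under (5) with $M>0$ and*
$$W^*-W(h)\ge\tfrac1{100}\,\bar VM\sqrt{b/K}.$$

*Proof:* We first construct a flow, and then choose values that make it an equilibrium.

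*Network.* Bottlenecks 1, 2 and 3 have capacity 1. The routes are $A=(1,2,3)$, $B=(1,3)$ and $F=(2)$, with one class on each. Give each bottleneck the same free-flow offset on every route through it. After shifting the clock at each bottleneck, we may treat these offsets as zero.

*Auxiliary functions.* Put $x=\sqrt{b/K}$, $\delta=\bar V/(3K)$, $\omega=x/\delta$ and $S=2\pi N/\omega$, where $N$ is a large integer. Let $y(t)=(1-\cos\omega t)/2$ on $[0,S]$ and $y=0$ elsewhere. Define
$$z(t)=\int_{t-\delta}^ty,\qquad c(t)=z(t+\delta)-z(t).$$
Both vanish outside $J_0=[-\delta,S+\delta]$, and $0\le z\le\delta$. Since $|y'|\le\omega/2$ and $y'$ is $(\omega^2/2)$-Lipschitz,
$$|z'|\le x/2,\qquad |c'(t)|=|y(t+\delta)-2y(t)+y(t-\delta)|\le x^2/2.$$

Let $p_1$ equal $\delta$ on $J_0$ and fall linearly to zero on both sides, with slope of magnitude $x^2/2$. Call its support $J_1$. Let $p_2$ equal $\delta$ on $J_1$ and fall to zero in the same way. Call its support $J_2$.

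*Flow.* Define $s(t)=t-p_1(t)+z(t)$. Then $1/2\le s'\le3/2$, and $s$ maps $J_1$ onto itself.

1. Bottleneck 1 discharges at rate 1 during $J_1$, and the driver who leaves at $t$ departed at $s(t)$. Her wait is $p_1(t)-z(t)\ge0$. A share $y(t)$ of these drivers take route $B$, and the rest take $A$.
2. Class $F$ raises the inflow of bottleneck 2 to $1+p_2'$ during $J_2$. Its rate is $y$ on $J_1$ and $1+p_2'$ on $J_2\setminus J_1$, so it is nonnegative. Thus $w_2=p_2$, and every driver of class $A$ waits exactly $\delta$ there.
3. The inflow of bottleneck 3 is $\mathbf 1_{J_1}(t-\delta)-y(t-\delta)+y(t)$. It equals $1+z'$ on $[0,S+\delta]$ and is at most 1 elsewhere. Hence $w_3=z$.

For all real $t$ and $s$, the delays are
$$D_A(s(t))=p_1(t)+p_2(t)+c(t),\qquad D_B(s(t))=p_1(t),\qquad D_F(s)=p_2(s).$$
At almost every $t$, at most one of $p_1'$, $p_2'$ and $c'$ is nonzero. So each delay is $x^2$-Lipschitz in the departure time. Each is also at most $3\delta$.

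*Values.* Give the class on route $r$ the value $V_r(s,D)=KD_r(s)$, where $D_r$ is the fixed function just found. Give each class more than $2|J_2|$ drivers. Assumptions (A1)–(A3) hold. All payoffs are identically zero, so the flow is an equilibrium.

*Loss.* Integrating with respect to discharge time gives $\int w_1=\int(p_1-z)$. By (7) and (8),
$$W(h)=K\int(w_1+w_2+w_3)=K\int(p_1+p_2).$$

Running $B$ and $F$ at rate 1 throughout $J_2$ is queue-free. It has the same welfare, because
$$\int p_1s'\,dt=\int p_1\,dt+\delta\int z'\,dt=\int p_1\,dt.$$
At each departure time $s(t)$ with $c(t)>0$, replace $B$ and $F$ by $A$ at rate 1. The assignment remains queue-free, and its value rises at the rate $Kc(t)$. Therefore
$$W^*-W(h)\ge K\int c^+s'\,dt\ge\frac K2\int c^+dt.$$

On $[\delta,S-\delta]$, direct integration gives $c(t)=(1-\cos x)\sin(\omega t)/\omega$. The mean of $(\sin\omega t)^+$ is $1/\pi$, and $1-\cos x\ge x^2/3$. Hence
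$$\liminf_{N\to\infty}\frac{W^*-W(h)}S\ge\frac{K\delta x}{6\pi}=\frac{\bar Vx}{18\pi}.$$
Meanwhile $M/S\to3/2$. Since $27\pi<100$, the claim holds for large $N$. ∎

The loss comes from timing. The wait at bottleneck 2 puts route $A$ out of step with route $B$, and this prevents the two classes from taking turns at their preferred times.

## 6 Conclusion

A toll proportional to the local queuing time brings every equilibrium of a fully priced point-queue network close to the optimal state when its gain is large. No VOT has to be estimated. Departure time choice keeps the delays of whole trips nearly flat, and the entropy identity turns this into a bound on the oscillation of all queues. The resulting loss per trip has worst-case order $K^{-1/2}$ for this toll.

The guarantee is informative only when $K$ is large compared with $Lb$, and it does not say how drivers reach equilibrium. Several questions remain.

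- Does a similar bound hold for approximate equilibria, or under day-to-day learning?
- What gain is best when vehicles are discrete and tolls are updated at intervals?
- Can a term that integrates the queue size, as in Wang, Jin and Yin's controller, improve the rate?
- Can the analysis cover toll-exempt vehicles, and trips that alternate between HOT and GP lanes?
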